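\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Give}{\textnormal{\textsc{Give}}}
\newcommand{\Orient}{\textnormal{\textsc{Orient}}}

\title{Finding EFX$_0$ Orientations of Chores One Edge at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph of chores, the vertices are agents and each edge is a chore that one of its endpoints must perform. Hsu and King (2025) showed that an EFX$_0$ orientation of such a graph, with $n$ vertices and $m$ edges, can be found or ruled out in $O((n+m)^2)$ time. Their model allows self-loops but no parallel edges. Utilities are monotone, and a set of zero-utility chores has zero utility. We give a short proof of their theorem that relies on no outside result. The algorithm inserts the edges one at a time, and a new edge evicts the edges it clashes with to their other endpoints, as in cuckoo hashing. We also show that the linear-time algorithm for 2SAT, applied directly, lowers the running time in the same model to $O(n+m)$. Both bounds count a utility query as one step.
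\end{abstract}

\section{Introduction}

Suppose that some indivisible tasks have to be shared among a group of people, and that each task can be done by at most two of them. A single unpleasant task may already make envy unavoidable. One therefore settles for a weaker guarantee, such as envy-freeness up to any item (EFX)~\cite{caragiannis}. We study its variant EFX$_0$ for chores: an agent must envy nobody after dropping any one of its chores, even one that costs it nothing.

Christodoulou et al.~\cite{christodoulou} proposed representing agents by vertices and items by edges, so that giving each item to an endpoint amounts to orienting a graph. For goods, they proved it NP-complete to decide whether an EFX orientation exists. Zhou et al.~\cite{zhou} brought chores into the model. Hsu and King~\cite{hsuking} then proved that the EFX$_0$ orientation problem for chores, which had been conjectured to be NP-complete too, can be solved in quadratic time. Li et al.~\cite{li} independently found a polynomial-time algorithm for graphs without self-loops.

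\subsection{Our Contribution}

We work in the model of Hsu and King, stated in Section~\ref{sec:prelim}. The graph has $n$ vertices and $m$ edges, with self-loops allowed and parallel edges excluded. Utilities are monotone, vanish on sets of zero-utility chores, and can be queried in constant time.
\begin{enumerate}
\item We give a self-contained proof of their main theorem, that an EFX$_0$ orientation can be found or ruled out in $O((n+m)^2)$ time (Theorem~\ref{thm:main}).
\item As a supplement, we improve the bound to $O(n+m)$, using the same 2SAT algorithm that they use (Theorem~\ref{thm:linear}). We know of no earlier linear bound.
\end{enumerate}

The first proof rests on one observation. Fix any solution $\sigma$, and insert a new edge at the endpoint that $\sigma$ chooses. Every edge it evicts was at the wrong endpoint according to $\sigma$, and so moves to the right one. The same holds for all later evictions, so no edge moves twice. This is true however badly the earlier edges were placed.

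\subsection{Related Work}

We know of two earlier proofs. Hsu and King~\cite{hsuking} use three reductions. They subdivide edges until the endpoints of each edge agree on whether it has zero utility. They then count edges in the components formed by the negative edges, which leads to a constrained vertex cover problem. Finally, they reduce that problem to 2SAT and call the algorithm of Aspvall et al.~\cite{apt}. Our proof of Theorem~\ref{thm:main} needs none of these reductions and no 2SAT algorithm.

The proof of Li et al.~\cite[Section~3.2]{li} is closer to ours, since it also passes edges recursively to their other endpoints. They state a polynomial bound for slightly less general utilities, and remark that their approach carries over to the problem of Hsu and King. Their algorithm makes permanent decisions, so its partial orientation must always extend to a solution. They ensure this with an exchange lemma for partial orientations in which a set of agents holds all of its incident edges, and with an analysis showing that their recursive routine produces such sets. Our algorithm may move any edge again later. It therefore needs no extendability invariant, exchange lemma or bookkeeping of finished agents.

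Both papers start from a local description of EFX$_0$ orientations, and so do we. Proposition~\ref{prop:clash} is due to them (\cite[Proposition~5]{hsuking} and \cite[Lemma~1]{li}), and we prove it in the generality we need. Our techniques also have well-known sources. Insertion by eviction, with a cutoff on the number of moves, comes from the cuckoo hashing of Pagh and Rodler~\cite{cuckoo}. Trying both options and following the forced consequences is the approach of Even et al.~\cite{eis} to 2SAT. Comparing a run with a fixed solution is familiar from Papadimitriou's random walk for 2SAT~\cite{papadimitriou}.

Hsu and King also treat EF1 orientations and prove NP-completeness for multigraphs. We do not revisit those results. For goods, Bla\v{z}ej et al.~\cite{blazej} use 2SAT to find EFX orientations in linear time on a restricted class of binary symmetric additive instances.

\subsection{Organization}

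Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} contains the entire proof of the main theorem. Two supplements follow: Section~\ref{sec:linear} gives the linear bound, and Section~\ref{sec:loops} allows several self-loops at one vertex. Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} $(G,u)$ consists of a graph $G$ with $n$ vertices and $m$ edges, and a utility function $u_i\colon 2^{E(G)}\to\mathbb{R}_{\le 0}$ for each vertex $i$. We also call vertices \emph{agents}. An edge $\{i,j\}$ may be a self-loop, in which case $j=i$. No two edges are parallel, so each vertex has at most one self-loop. Writing $u_i(e)$ for $u_i(\{e\})$, we assume as in~\cite{hsuking} that
\begin{itemize}
\item[(U1)] $u_i(S\cup\{e\})=u_i(S)$ whenever $e$ is not incident to $i$;
\item[(U2)] $u_i(S)\le u_i(T)$ whenever $T\subseteq S$;
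\item[(U3)] $u_i(S)=0$ whenever $u_i(e)=0$ for all $e\in S$. In particular, $u_i(\emptyset)=0$.
\end{itemize}
A utility query counts as one step. Outside Section~\ref{sec:loops}, we only ever ask whether a single edge has zero utility to one of its endpoints.

A \emph{partial orientation} $\pi$ gives each vertex $i$ a \emph{bundle} $\pi_i$ of edges incident to $i$, with no edge in two bundles. An edge is \emph{allocated} if it lies in a bundle. If all edges are allocated, then $\pi$ is an \emph{orientation}.

\begin{definition}[EFX$_0$]
In an orientation $\pi$, agent $i$ \emph{strongly envies} agent $j\ne i$ if $u_i(\pi_i\setminus\{e\})<u_i(\pi_j)$ for some $e\in\pi_i$. An orientation without strong envy is \emph{EFX$_0$}.
\end{definition}

\section{EFX$_0$ Orientations of Graphs}\label{sec:main}

Two distinct edges $e,f$ incident to $i$ \emph{clash at $i$} if $u_i(e)<0$ or $u_i(f)<0$. A partial orientation is \emph{clash-free} if no bundle $\pi_i$ contains two edges that clash at $i$.

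\begin{proposition}\label{prop:clash}
In an orientation $\pi$, agent $i$ strongly envies someone if and only if two edges of $\pi_i$ clash at $i$. Hence an orientation is EFX$_0$ if and only if it is clash-free.
\end{proposition}
\begin{proof}
Suppose $u_i(\pi_i\setminus\{e\})<u_i(\pi_j)\le 0$ with $e\in\pi_i$. By (U3), some $f\in\pi_i\setminus\{e\}$ has $u_i(f)<0$, so $e$ and $f$ clash at $i$.

Conversely, let $e,f\in\pi_i$ be distinct with $u_i(f)<0$. They are not both self-loops, so one of them joins $i$ to some $j\ne i$. It is the only edge between $i$ and $j$, so no edge of $\pi_j$ is incident to $i$. By (U2) and (U1), $u_i(\pi_i\setminus\{e\})\le u_i(f)<0=u_i(\pi_j)$.
\end{proof}

\subsection{\textsc{Give} (Algorithm~\ref{alg:give})}

The routine \Give{} inserts one edge, modifying $\pi$ in place. A \emph{run} consists of an initial call and all the recursive calls that it causes. A run need not end. For example, an edge bounces forever between two agents who both hold a self-loop of negative utility.

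\begin{algorithm}[H]
\caption{$\Give(e,i)$}\label{alg:give}
\begin{algorithmic}[1]
\State $B\gets\{f\in\pi_i \mid f \text{ clashes with } e \text{ at } i\}$
\State $\pi_i\gets(\pi_i\setminus B)\cup\{e\}$ \Comment{\emph{evict} the edges of $B$ and \emph{place} $e$}
\State \textbf{for each} $f=\{i,j\}\in B$ \textbf{do} $\Give(f,j)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:give}
Run $\Give(e,i)$ on any clash-free partial orientation $\pi$, where $e$ is an unallocated edge incident to $i$.
\begin{enumerate}
\item Throughout the run, $\pi$ is clash-free. If the run ends, the allocated edges are $e$ and those allocated before.
\item If $e\in\sigma_i$ for some EFX$_0$ orientation $\sigma$ of $G$, then the run ends after at most $m$ calls.
\item The run can be implemented in constant time per call.
\end{enumerate}
\end{lemma}
\begin{proof}
(1): When an edge enters a bundle, every edge that clashes with it there leaves. An evicted edge stays unallocated until its own call on Line~3 places it again.

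(2): Say that a call $\Give(f,k)$ is \emph{correct} if $f\in\sigma_k$. The initial call is correct. Suppose a correct call $\Give(f,k)$ evicts $g=\{k,\ell\}$. Since $f$ and $g$ clash at $k$, Proposition~\ref{prop:clash} gives $g\notin\sigma_k$. Hence $g\in\sigma_\ell$, and the resulting call $\Give(g,\ell)$ is correct. By induction, edges are placed only where $\sigma$ has them, and are evicted only from where $\sigma$ does not have them. So an edge placed during the run is never evicted afterwards, and there is at most one call for each edge.

(3): A clash-free bundle is either a single edge or a set of edges of zero utility to its owner. A new edge therefore clashes with all of the bundle or with none of it, and testing one member tells us which. With bundles stored as linked lists, Lines~1 and~2 take constant time. Each iteration of Line~3 is charged to the call that it makes.
\end{proof}

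\subsection{\textsc{Orient} (Algorithm~\ref{alg:orient})}

We do not know which endpoint of a new edge a solution would choose, so we try both.

\begin{algorithm}[H]
\caption{$\Orient(G,u)$}\label{alg:orient}
\begin{algorithmic}[1]
\State $\pi_i\gets\emptyset$ for every vertex $i$
\For{each edge $e=\{i,j\}$}
  \State run $\Give(e,i)$ and $\Give(e,j)$ on separate copies of $\pi$, allowing each at most $m$ calls
  \State \textbf{if} neither run ends within this limit \textbf{then return} \texttt{false}
  \State $\pi\gets$ the copy left by any run that ended
\EndFor
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Hsu and King {\cite[Theorem~9]{hsuking}}]\label{thm:main}
Given an instance $(G,u)$, one can find an EFX$_0$ orientation of $G$, or correctly report that there is none, in $O((n+m)^2)$ time.
\end{theorem}
\begin{proof}
Run \Orient. By Lemma~\ref{lem:give}(1), after each iteration $\pi$ is clash-free and allocates exactly the edges considered so far. So if the algorithm returns $\pi$, then $\pi$ is an EFX$_0$ orientation by Proposition~\ref{prop:clash}.

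Suppose $G$ has an EFX$_0$ orientation $\sigma$. Each edge $e=\{i,j\}$ lies in $\sigma_i$ or $\sigma_j$, so by Lemma~\ref{lem:give}(2) one of its two runs ends within the limit. Hence the algorithm does not return \texttt{false}.

Initialization takes $O(n)$ time. Each of the $m$ iterations copies $\pi$ twice and makes at most $2m$ calls, which takes $O(n+m)$ time by Lemma~\ref{lem:give}(3).
\end{proof}

The algorithm may well keep a run that disagrees with $\sigma$. This does no harm, because Lemma~\ref{lem:give}(2) assumes no relation between $\pi$ and $\sigma$.

\section{EFX$_0$ Orientations in Linear Time}\label{sec:linear}

A \emph{2SAT formula} is a conjunction of clauses with at most two literals each. Aspvall et al.~\cite{apt} find a satisfying assignment of such a formula, or report that there is none, in time linear in the number of variables and clauses.

Proposition~\ref{prop:clash} already describes a 2SAT formula. Let $x_{i,e}$ mean that $i$ accepts its incident edge $e$. Require $x_{i,e}\vee x_{j,e}$ for every edge $e=\{i,j\}$, and $\neg x_{i,e}\vee\neg x_{i,f}$ whenever $e$ and $f$ clash at $i$. This formula can have quadratically many clauses. We shorten it with a standard device, the ladder (or sequential) encoding of at-most-one constraints; see, for example,~\cite{sinz}.

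\begin{theorem}\label{thm:linear}
Given an instance $(G,u)$, one can find an EFX$_0$ orientation of $G$, or correctly report that there is none, in $O(n+m)$ time.
\end{theorem}
\begin{proof}
At each vertex $i$, number the incident edges of negative utility to $i$ as $1,\dots,d_i$, and give all other incident edges the number $0$. Call this number the \emph{rank} $r_i(e)$. Two edges incident to $i$ clash at $i$ exactly when their ranks differ.

Take the variables $x_{i,e}$ above, and further variables $y_{i,0},\dots,y_{i,d_i+1}$ for each $i$. Writing $a\to b$ for $\neg a\vee b$, let $\phi$ have the following clauses:
\begin{itemize}
\item (type 1) $x_{i,e}\vee x_{j,e}$ for every edge $e=\{i,j\}$;
\item (type 2) $x_{i,e}\to y_{i,r_i(e)}$ and $x_{i,e}\to\neg y_{i,r_i(e)+1}$ for every edge $e$ and endpoint $i$ of $e$;
\item (type 3) $y_{i,t+1}\to y_{i,t}$ for every vertex $i$ and $0\le t\le d_i$.
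\end{itemize}
The formula has size $O(n+m)$, so it can be built and solved in $O(n+m)$ time.

Suppose $\pi$ is an EFX$_0$ orientation. By Proposition~\ref{prop:clash}, the edges of $\pi_i$ have a common rank $\rho_i$ at $i$, where we take $\rho_i=0$ if $\pi_i$ is empty. Make $x_{i,e}$ true exactly when $e\in\pi_i$, and $y_{i,t}$ true exactly when $t\le\rho_i$. This satisfies $\phi$.

Conversely, take a satisfying assignment. By the type~1 clauses, we can give each edge $e$ to one endpoint $i$ with $x_{i,e}$ true, in linear time overall. Suppose $i$ receives edges $e,f$ with $r_i(e)<r_i(f)$. The type~2 clauses make $y_{i,r_i(f)}$ true and $y_{i,r_i(e)+1}$ false. This is impossible, since by the type~3 clauses $y_{i,t}$ is then true for all $t\le r_i(f)$. So the orientation is clash-free, and hence EFX$_0$.
\end{proof}

\section{On Repeated Self-Loops}\label{sec:loops}

We have counted two self-loops at one vertex as parallel edges. Both theorems remain true if such loops are allowed, provided distinct vertices are still joined by at most one edge.

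The proof of Proposition~\ref{prop:clash} applies at every vertex whose self-loops do not clash with each other. Consider any other vertex $i$. Let $L$ be its set of self-loops, and choose $f\in L$ with $u_i(f)<0$. If $i$ receives a non-loop edge, that edge clashes with $f$, and the same proof gives strong envy. So an EFX$_0$ orientation must have $\pi_i=L$. In that case, for $j\ne i$, the value $u_i(\pi_j)$ is $u_i(e)$ if an edge $e$ joins $i$ to $j$, and $0$ otherwise. We can thus test in advance whether $i$ would strongly envy anyone, by comparing these values with $\min_{g\in L}u_i(L\setminus\{g\})$. This takes $O(\deg i)$ steps.

If $i$ would strongly envy someone, there is no EFX$_0$ orientation. Otherwise, the only constraint at $i$ is that it receive no non-loop edge, and $f$ alone imposes that constraint. By (U1), the other agents are indifferent to $L$. So we delete $L\setminus\{f\}$ at every such vertex, solve the remaining instance, and return the deleted loops to their vertices.

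\section{Conclusion}\label{sec:conclusion}

The theorem of Hsu and King follows from two facts: EFX$_0$ only forbids certain pairs of edges from sharing a bundle, and an edge turned away by one endpoint has only one place left to go. These facts give a quadratic algorithm from first principles, and a linear one with the help of 2SAT.

\end{document}
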